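# The Number of Observables Needed to Approximate the Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observable Wasserstein distance compares probability measures on a metric space through one 1-Lipschitz function at a time. We ask how many such functions must be read jointly to recover the Wasserstein $p$-distance with relative error $\varepsilon$ on every Polish space. For $1<p<\infty$, we show that this number is finite and has exact order $\varepsilon^{-1/2}\log(1/\varepsilon)$, with no assumption on dimension, diameter, or support size. Equivalently, the worst relative error of $k$ observables has order $(\log k/k)^2$. The proof also determines the optimal dimension for almost isometric embeddings of a snowflaked line into $\ell_\infty^k$. Finally, we show that the only geodesic spaces on which a single observable recovers the distance up to a constant factor are trees with boundedly many leaves.

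## 1 Introduction

The aim of this paper is to determine how much of the Wasserstein distance is visible in the joint distribution of finitely many *observables*, that is, 1-Lipschitz functions $f\colon X\to\mathbb R$ on a metric space $(X,d)$. Denoting the set of observables by $\Lambda(X)$, Lopes dos Santos, Mauri, Mio and Needham [9] introduced the distance
$$\theta_p(\mu,\nu)=\sup_{f\in\Lambda(X)}w_p(f_\sharp\mu,f_\sharp\nu)\le w_p(\mu,\nu).$$
They deduced $\theta_1=w_1$ from Kantorovich–Rubinstein duality and asked whether $\theta_p$ and $w_p$ are bi-Lipschitz equivalent for $p>1$.

Lower bounds of this kind have mostly been studied in Euclidean space. Paty and Cuturi [16] and Niles-Weed and Rigollet [14] maximize the transport cost over linear projections of fixed rank, whose worst-case accuracy deteriorates with the ambient dimension. Fulop and Danos [4] allow nonlinear 1-Lipschitz maps into a low-dimensional Euclidean space, which is the construction closest to ours. Díaz Martín et al. [3] characterize the scalar functions that recover $w_1$. Nguyen [13] shows that one function need not recover $w_2$ exactly, and studies sums of one-dimensional costs.

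Joint distributions are already implicit in [9]. The injectivity theorems there use weighted minima of the distances to several anchor points, and as the weights vary these minima encode the joint law of the distances. This suggests comparing joint laws directly. For $F=(f_1,\dots,f_k)\in\Lambda(X)^k$, we regard $F_\sharp\mu$ as a measure on $\ell_\infty^k=(\mathbb R^k,\|\cdot\|_\infty)$ and set
$$\theta_p^k(\mu,\nu)=\sup_{F\in\Lambda(X)^k}w_p(F_\sharp\mu,F_\sharp\nu).$$
The maximum norm is the natural choice, since the 1-Lipschitz maps into $\ell_\infty^k$ are precisely the $k$-tuples of observables. On a space with $n$ points, the $n$ distance functions give $\theta_p^n=w_p$. Can a prescribed accuracy be reached with a number of observables that does not depend on the space at all, and if so, with how many?

Let $N_p(\varepsilon)$ be the least $k$ such that $\theta_p^k\ge(1-\varepsilon)w_p$ on every Polish space. Our main result, Theorem 2, states that for $1<p<\infty$,
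$$c_p\,\frac{\log(1/\varepsilon)}{\sqrt\varepsilon}\le N_p(\varepsilon)\le C_p\,\frac{\log(1/\varepsilon)}{\sqrt\varepsilon}.$$
We do not know of a result in the literature showing even that $N_p(\varepsilon)$ is finite for small $\varepsilon$. We also settle the question of [9] for geodesic spaces. By Theorem 14, $\theta_p$ and $w_p$ are bi-Lipschitz equivalent exactly on trees with boundedly many leaves.

The extremal space for Theorem 2 is the snowflaked interval $([0,1],|s-t|^{1/p})$, which connects the problem with Assouad's embedding theorem [1]. Almost isometric embeddings of the snowflaked line into Euclidean spaces were constructed by Kahane [7] and Talagrand [18]. Snowflakes of doubling spaces embed into $\ell_\infty^k$ with distortion $1+\varepsilon$ and $k$ polynomial in $1/\varepsilon$, with exponent depending on the doubling constant [5, 6, 12]. Isometric embeddings of infinite snowflakes into finite-dimensional normed spaces do not exist [8].

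From this literature we borrow the device of adding functions that live at widely separated scales. Our spaces, however, need not be doubling or snowflakes. The substitute is a regularization of Kantorovich potentials that assigns a height and a local scale to each point. For the snowflaked line itself, we obtain matching upper and lower bounds on the dimension (Corollary 13).

**Organization.** Section 2 defines the joint distances and states the main theorem. Section 3 constructs observables from Kantorovich potentials, and Section 4 proves that their number is optimal. Section 5 treats a single observable on geodesic spaces. Section 6 closes with some remaining questions.

## 2 The Joint Observable Distance

Throughout, $(X,d)$ is a Polish metric space, $1<p<\infty$, and $\alpha=1/p$. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences. We write $W_p(X)$ for the Borel probability measures with finite $p$-th moment, and
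$$w_p(\mu,\nu)^p=\inf_{\pi\in\Gamma(\mu,\nu)}\int d(x,y)^p\,d\pi(x,y),$$
where $\Gamma(\mu,\nu)$ is the set of couplings. We use McShane's theorem [11]: a real Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant.

**Definition 1.** For $k\ge1$ and $\mu,\nu\in W_p(X)$, the *joint observable distance of order $k$* is
$$\theta_p^k(\mu,\nu)=\sup_{F\in\Lambda(X)^k}w_p(F_\sharp\mu,F_\sharp\nu),$$
where the distance on the right is computed in $\ell_\infty^k$.

**Proposition 1.** *The following statements hold.*

(i) *$\theta_p=\theta_p^1\le\theta_p^2\le\dots\le w_p$.*

(ii) *If $\mu,\nu$ are supported in a closed set $S\subseteq X$, then $\theta_p^k(\mu,\nu)$ has the same value in $S$ as in $X$.*

(iii) *If $\theta_p^k\ge\kappa w_p$ for finitely supported measures, then the same holds on $W_p(X)$.*

*Proof.* For (i), repeat a coordinate, and note that a 1-Lipschitz map does not increase the cost of a coupling. For (ii), apply McShane's theorem to each coordinate. By (i) and the triangle inequality,
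$$|\theta_p^k(\mu,\nu)-\theta_p^k(\mu',\nu')|\le w_p(\mu,\mu')+w_p(\nu,\nu').$$
Finitely supported measures are dense in $W_p(X)$ [19, Theorem 6.18], so (iii) follows. ∎

**Definition 2.** $N_p(\varepsilon)$ is the least $k$ such that $\theta_p^k(\mu,\nu)\ge(1-\varepsilon)w_p(\mu,\nu)$ for all Polish spaces $X$ and all $\mu,\nu\in W_p(X)$.

**Theorem 2 (Optimal Number of Observables).** *For $0<\varepsilon\le1/2$,*
$$c\,\varepsilon^{-1/2}\log(1/\varepsilon)\le N_p(\varepsilon)\le C\,\varepsilon^{-1/2}\log(1/\varepsilon).$$

The two bounds are proved in Sections 3 and 4.

**Example 1.** There is no analogue for linear slices. Let $\mu=\delta_0$ and let $\nu$ be uniform on the unit sphere of $\mathbb R^n$, so that $w_p(\mu,\nu)=1$. If $F$ consists of $k$ unit linear functionals, then $w_p(F_\sharp\mu,F_\sharp\nu)^p\le k\int|x_1|^p\,d\nu$, which tends to $0$ as $n\to\infty$.

**Remark 1.** Relative entropy does not increase under pushforward. Hence, if every joint law of $N_p(\varepsilon)$ observables under $\mu\in W_p(X)$ satisfies the transport-entropy inequality $w_p^2\le A\cdot\mathrm{Ent}$, then $\mu$ satisfies it with constant $A/(1-\varepsilon)^2$.

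## 3 Observables from Kantorovich Potentials

In this section, $X$ is finite and $\phi,\psi\colon X\to\mathbb R$ satisfy
$$\psi(y)-\phi(x)\le d(x,y)^p\qquad\text{for all }x,y\in X.\tag{1}$$
We show that a bounded number of observables almost preserves all of these constraints.

**Theorem 3.** *For $0<\varepsilon\le1/2$ there is an integer $k\le C\varepsilon^{-1/2}\log(1/\varepsilon)$ with the following property. For any finite $X$ and any $\phi,\psi$ satisfying (1), some $F\in\Lambda(X)^k$ satisfies*
$$(1-\varepsilon)^p\big(\psi(y)-\phi(x)\big)\le\|F(x)-F(y)\|_\infty^p\qquad\text{for all }x,y\in X.$$

It suffices to prove this with $1-C\varepsilon$ in place of $1-\varepsilon$, for $\varepsilon$ below a threshold depending only on $p$. We assume that $\varepsilon$ is this small throughout the construction.

### 3.1 Regularization

The first step inserts a function $u$ between the potentials, using the usual Hopf–Lax infimal convolution. Its slope is controlled by an observable $r$, which serves as a local scale.

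**Lemma 4.** *There are $C_0=C_0(p)\ge1$, a function $u\colon X\to\mathbb R$, and a nonnegative $r\in\Lambda(X)$ such that:*

(i) *$\psi+r^p\le u\le\phi$;*

(ii) *$|u(z)-u(z')|\le C_0\,d(z,z')\,\big(r(z)+d(z,z')\big)^{p-1}$ for all $z,z'$;*

(iii) *for each $z$ there are points $z^-,z^+$ within distance $C_0r(z)$ of $z$ with $\phi(z^-)\le u(z)\le\psi(z^+)+C_0r(z)^p$.*

*Proof.* Define
$$u(z)=\min_x\big[\phi(x)+2d(x,z)^p\big].$$
Let $z^-$ be a minimizer and put $\rho(z)=d(z,z^-)$. Then $\phi(z^-)\le u(z)$, and (1) gives $\psi\le u\le\phi$. Next define
$$r(z)=\min_y\big[(u(y)-\psi(y))^\alpha+d(y,z)\big],$$
and let $z^+$ be a minimizer. The function $r$ is 1-Lipschitz, and the choice $y=z$ gives (i).

Let $\beta\in(0,1/6)$ satisfy $(1+\beta)^p=7/6$. We claim that
$$\rho\le r/\beta.\tag{2}$$
Fix $y$, and let $z$ maximize $\rho(z)-d(z,y)/\beta$. Write $a=\rho(z)$ and $\delta=d(z,y)$. Comparison with the point $y$ gives $\rho(y)\le a$ and $\delta\le\beta a$. By (1),
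$$\psi(y)\le\phi(z^-)+(a+\delta)^p\le u(z)-2a^p+\tfrac76a^p.$$
Using $y^-$ as a competitor in the definition of $u(z)$, we also have
$$u(z)\le u(y)+2\big[(\rho(y)+\delta)^p-\rho(y)^p\big]\le u(y)+2\big[(a+\beta a)^p-a^p\big]=u(y)+\tfrac13a^p.$$
Thus $a^p\le2(u(y)-\psi(y))$. By the maximality of $z$, every $z'\in X$ satisfies
$$\rho(z')\le a+d(z',y)/\beta\le\beta^{-1}\big[(u(y)-\psi(y))^\alpha+d(z',y)\big].$$
Minimizing over $y$ proves (2).

For arbitrary $z,z'$ at distance $\delta$, the competitor $z^-$ gives
$$u(z')-u(z)\le2\big[(\rho(z)+\delta)^p-\rho(z)^p\big]\le2p\,\delta\,(\rho(z)+\delta)^{p-1}.$$
The same holds with $z$ and $z'$ exchanged. Together with (2) and $r(z')\le r(z)+\delta$, this proves (ii).

Finally, $d(z,z^-)\le r(z)/\beta$, while $d(z,z^+)\le r(z)$ and $u(z^+)-\psi(z^+)\le r(z)^p$. By (ii), $|u(z)-u(z^+)|\le Cr(z)^p$. Enlarging $C_0$ yields (iii). ∎

### 3.2 Observables at a Single Scale

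The exponent $1/2$ in Theorem 3 comes from the profile
$$H(v)=\tfrac12\operatorname{sgn}(v)\,|2v|^\alpha.$$
It attains its Hölder constant on every interval centered at $0$, and moving the center causes only a quadratic loss.

**Lemma 5.** *The function $H$ is increasing, and $|H(v)-H(v')|\le|v-v'|^\alpha$. If $a<b$ and $\tau=|a+b-2t|/(b-a)\le1$, then*
$$H(b-t)-H(a-t)\ge(1-\tau^2)(b-a)^\alpha.$$

*Proof.* The Hölder bound follows from subadditivity of $v\mapsto v^\alpha$ when $v,v'$ have the same sign, and from concavity otherwise. The last difference equals $\frac12[(1+\tau)^\alpha+(1-\tau)^\alpha](b-a)^\alpha$. By the arithmetic-geometric mean inequality, the factor in front is at least $(1-\tau^2)^{\alpha/2}\ge1-\tau^2$. ∎

To add functions of different scales, we need the coarse ones to be nearly constant where the fine ones vary.

**Definition 3.** Let $\ell>0$, $Z_\ell=\{r\le\varepsilon^3\ell\}$, and $\lambda=1+4C_0\varepsilon$.

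(i) A function $g\colon X\to\mathbb R$ is *flat at scale $\ell$* if
$$|g(z)-g(z')|\le(\varepsilon\ell)^{1-p}|u(z)-u(z')|\qquad\text{for all }z,z'\in Z_\ell.$$

(ii) A *block at scale $\ell$* is a $\lambda$-Lipschitz function $b\colon X\to[0,2\ell]$ that is flat at scale $\ell$ and vanishes on $\{r\ge4\ell\}$.

Flatness and the $\lambda$-Lipschitz property are preserved by finite maxima, finite minima, and addition of constants.

**Lemma 6.** *For $\ell>0$ and $t\in\mathbb R$, there is a $\lambda$-Lipschitz function $g_{\ell,t}$, flat at scale $\ell$, such that*
$$H(\psi-t)-2\varepsilon\ell\le g_{\ell,t}\le H(\phi-t)+2\varepsilon\ell.$$

*Proof.* Let $g_0(z)=\min_x[H(\phi(x)-t)+d(x,z)]$. This function is 1-Lipschitz. By (1) and Lemma 5,
$$H(\psi-t)\le g_0\le H(\phi-t).\tag{3}$$
Evaluating the left inequality at $z^+$ and the right one at $z^-$, and using Lemmas 4(iii) and 5, we obtain
$$|g_0(z)-H(u(z)-t)|\le2C_0r(z).\tag{4}$$

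Let $S(v)=\operatorname{sgn}(v)(|v|-\varepsilon\ell)_+$. Since $H'=\alpha|2H|^{1-p}$ away from $0$, the composition $S\circ H$ is $(\varepsilon\ell)^{1-p}$-Lipschitz. Therefore $h=S(H(u-t))$ is flat at scale $\ell$. The function $g_1=S\circ g_0$ is 1-Lipschitz, and (4) gives
$$|g_1-h|\le\eta:=2C_0\varepsilon^3\ell\quad\text{on }Z_\ell.$$

We check that $h$ is $\lambda$-Lipschitz on $Z_\ell$. Take $z,z'\in Z_\ell$ at distance $\delta$. If $\delta\ge\varepsilon^2\ell$, then $|h(z)-h(z')|\le\delta+2\eta\le\lambda\delta$. Otherwise, Lemma 4(ii) gives
$$|h(z)-h(z')|\le(\varepsilon\ell)^{1-p}C_0\delta(2\varepsilon^2\ell)^{p-1}=C_0(2\varepsilon)^{p-1}\delta\le\delta.$$

Let $\tilde h$ be a $\lambda$-Lipschitz extension of $h|_{Z_\ell}$ to $X$, with $\tilde h=0$ if $Z_\ell$ is empty. Set
$$g_{\ell,t}=\max\big\{g_1-\eta,\ \min\{\tilde h,\ g_1+\eta\}\big\}.$$
This function is $\lambda$-Lipschitz and agrees with $h$ on $Z_\ell$, so it is flat. It differs from $g_0$ by at most $\varepsilon\ell+\eta\le2\varepsilon\ell$, and (3) completes the proof. ∎

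Write $\Delta(x,y)=\psi(y)-\phi(x)$. If $\Delta(x,y)>0$, then Lemma 4(i) gives
$$u(x)\le\phi(x)<\psi(y)\le u(y)-r(y)^p.\tag{5}$$
We say that $(x,y)$ is a *pair at scale $\ell$* if
$$\Delta(x,y)>0,\qquad \ell^p/2<u(y)-u(x)\le\ell^p,\qquad r(x),r(y)\le2\ell.$$

**Proposition 7.** *There are $c_1=c_1(p)>0$ and an integer $B=B(p,\varepsilon)\le C\varepsilon^{-1/2}$ with the following property. For each $\ell>0$ there are blocks $b_{\ell,1},\dots,b_{\ell,B}$ at scale $\ell$ such that every pair $(x,y)$ at scale $\ell$ satisfies, for some $i$,*
$$b_{\ell,i}(y)-b_{\ell,i}(x)\ge(1-C\varepsilon)\max\{\Delta(x,y)^\alpha,\ c_1\ell\}.$$

*Proof.* Let $K=\lceil6^{p-1}C_0\rceil$ and $c_1=1/(2K)$. For a 1-Lipschitz function $\sigma\colon\mathbb R\to[0,\infty)$, define
$$\chi_\sigma=\min\Big\{2\ell,\ (4\ell-r)_+,\ \frac{\sigma(u)}{K\ell^{p-1}}\Big\}.$$
We first check that $\chi_\sigma$ is a block. To prove that it is 1-Lipschitz, it suffices to consider points with $\chi_\sigma(z)>\chi_\sigma(z')$ and $d(z,z')<2\ell$. Then $r(z)<4\ell$, so Lemma 4(ii) gives $|u(z)-u(z')|\le K\ell^{p-1}d(z,z')$. Each of the three terms therefore changes by at most $d(z,z')$. On $Z_\ell$ the middle term can be omitted, which proves flatness.

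We now construct two families of blocks. In each case, $(x,y)$ denotes a pair at scale $\ell$ and $\Delta=\Delta(x,y)$.

*Pairs with $\Delta^\alpha\le c_1\ell$.* Take the four blocks $\chi_\sigma$ with
$$\sigma(v)=\operatorname{dist}\big(v,(i+4\mathbb Z)\ell^p\big),\qquad 0\le i\le3.$$
Both $u(x)$ and $u(y)$ lie in $[j\ell^p,(j+2)\ell^p]$ for some integer $j$. Choose $i\equiv j \pmod 4$. The third term realizes the minimum at both points, so
$$\chi_\sigma(y)-\chi_\sigma(x)=\frac{u(y)-u(x)}{K\ell^{p-1}}>c_1\ell.$$

*Pairs with $\Delta^\alpha>c_1\ell$.* Put $M=\lceil\varepsilon^{-1/2}\rceil$ and $P=4K+2$. For $j\in\mathbb Z$, let
$$t_j=j\ell^p/M,\qquad\sigma_j(v)=\big(P\ell^p/2-|v-t_j|\big)_+,\qquad e_j=\min\{(g_{\ell,t_j}+\ell)_+,\ \chi_{\sigma_j}\}.$$
Each $e_j$ is a block, and only finitely many are nonzero. For each residue class modulo $PM$, take the maximum of the $e_j$ in that class. This gives $PM$ further blocks.

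Choose $t_j$ nearest to $(\phi(x)+\psi(y))/2$. Then
$$\tau=\frac{|\phi(x)+\psi(y)-2t_j|}{\Delta}\le c_1^{-p}\sqrt\varepsilon\le1.$$
Thus $t_j\in[\phi(x),\psi(y)]$. By (5), the numbers $u(x),\phi(x),\psi(y),u(y)$ are all within $\ell^p$ of $t_j$. At both $x$ and $y$, it follows that $\chi_{\sigma_j}=2\ell$, and that $e_{j'}=0$ for the other indices $j'$ in the class of $j$. Moreover,
$$-\ell\le H(\phi(x)-t_j)\le H(\psi(y)-t_j)\le\ell.$$
By Lemmas 6 and 5, the block $b$ of this class satisfies
$$b(y)-b(x)\ge H(\psi(y)-t_j)-H(\phi(x)-t_j)-4\varepsilon\ell\ge(1-\tau^2)\Delta^\alpha-4\varepsilon\ell\ge(1-C\varepsilon)\Delta^\alpha.$$
The proposition follows with $B=PM+4$. ∎

### 3.3 Superposition of Scales

Set $\gamma=3+1/(p-1)$, so that $\gamma\ge3$ and $(\gamma-1)(p-1)\ge1$.

**Lemma 8.** *Let $\mathcal L\subset(0,\infty)$ be a finite set whose consecutive elements have ratio at least $\varepsilon^{-\gamma-1}$. Let $f=\sum_{\ell\in\mathcal L}b_\ell$, where $b_\ell$ is a block at scale $\ell$. Then:*

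(i) *$f$ is $(1+C\varepsilon)$-Lipschitz;*

(ii) *if $(x,y)$ is a pair at scale $\ell\in\mathcal L$, then $f(y)-f(x)\ge b_\ell(y)-b_\ell(x)-6\varepsilon\ell$.*

*Proof.* Every sum below is dominated by a geometric series of ratio at most $1/2$.

(i) Let $\delta=d(z,z')>0$ and $R=r(z)+\delta$. Consider first the scales $\ell\le\varepsilon R$. If $\delta\le R/3$, then $r(z),r(z')\ge R/3\ge4\ell$, and these blocks vanish at both points. If $\delta>R/3$, their total contribution to $|f(z)-f(z')|$ is at most $4\varepsilon R\le12\varepsilon\delta$.

For $\ell\ge\varepsilon^{-\gamma}R$, both points lie in $Z_\ell$. Flatness and Lemma 4(ii) give
$$|b_\ell(z)-b_\ell(z')|\le C_0\delta\Big(\frac R{\varepsilon\ell}\Big)^{p-1}.$$
These terms sum to at most $2C_0\varepsilon\delta$. At most one scale lies strictly between $\varepsilon R$ and $\varepsilon^{-\gamma}R$, and it contributes at most $\lambda\delta$.

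(ii) The scales below $\ell$ contribute at most $4\varepsilon\ell$ in absolute value. If $\ell'>\ell$ belongs to $\mathcal L$, then $\varepsilon^3\ell'\ge2\ell$, so $x,y\in Z_{\ell'}$. Flatness bounds the contribution of $\ell'$ by $(\varepsilon\ell')^{1-p}\ell^p$, and these terms sum to at most $2\varepsilon\ell$. ∎

*Proof of Theorem 3.* Choose an integer $n_0$ so that every positive difference $u(y)-u(x)$ lies in $(2^{-n_0},2^{n_0}]$. Let $\ell_n=2^{n/p}$ and $J=\lceil p(\gamma+1)\log_2(1/\varepsilon)\rceil$. With the blocks of Proposition 7, define
$$f_{a,i}=\sum_{|n|\le n_0,\ n\equiv a\ (\mathrm{mod}\ J)}b_{\ell_n,i},\qquad 0\le a<J,\quad1\le i\le B.$$
Let $G$ be the map whose coordinates are $r$ and the $f_{a,i}$. It has $k=1+JB\le C\varepsilon^{-1/2}\log(1/\varepsilon)$ coordinates, and it is $(1+C\varepsilon)$-Lipschitz by Lemma 8(i).

Suppose $\Delta=\Delta(x,y)>0$, and choose $\ell=\ell_n$ with $\ell^p/2<u(y)-u(x)\le\ell^p$. By (5), $\Delta^\alpha\le\ell$ and $r(y)\le\ell$. If $r(x)>2\ell$, then $r(x)-r(y)>\Delta^\alpha$. Otherwise $(x,y)$ is a pair at scale $\ell$, and Proposition 7 and Lemma 8(ii) provide a coordinate with
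$$f_{a,i}(y)-f_{a,i}(x)\ge(1-C\varepsilon)\max\{\Delta^\alpha,c_1\ell\}-6\varepsilon\ell\ge(1-C\varepsilon)\Delta^\alpha.$$
In both cases $\|G(x)-G(y)\|_\infty\ge(1-C\varepsilon)\Delta^\alpha$. Dividing $G$ by its Lipschitz bound gives the required map. ∎

*Proof of the upper bound in Theorem 2.* By Proposition 1, we may assume that $X$ is finite. Kantorovich duality [19, Theorem 5.10] provides $\phi,\psi$ satisfying (1) with $w_p(\mu,\nu)^p=\int\psi\,d\nu-\int\phi\,d\mu$. Let $F$ be given by Theorem 3. Every coupling of $F_\sharp\mu$ and $F_\sharp\nu$ lifts to some $\pi\in\Gamma(\mu,\nu)$, by dividing mass proportionally within the fibers of $F$. Its cost is
$$\int\|F(x)-F(y)\|_\infty^p\,d\pi\ge(1-\varepsilon)^p\int(\psi(y)-\phi(x))\,d\pi=(1-\varepsilon)^pw_p(\mu,\nu)^p.\qquad∎$$

## 4 Sharpness

Let $Y$ be the interval $[0,1]$ with the metric $|s-t|^\alpha$. Let $\mu_n$ and $\nu_n$ be the uniform measures on $2^{-n}\{0,\dots,2^n-1\}$ and $2^{-n}\{1,\dots,2^n\}$, respectively. The transport cost on $Y$ is $|s-t|$, so $w_p(\mu_n,\nu_n)^p=2^{-n}$.

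**Theorem 9.** *There is $c_2=c_2(p)>0$ such that, if $0<\varepsilon\le1/16$ and $k\le c_2\varepsilon^{-1/2}\log(1/\varepsilon)$, then*
$$\limsup_{n\to\infty}\frac{\theta_p^k(\mu_n,\nu_n)}{w_p(\mu_n,\nu_n)}\le1-\varepsilon.$$

The proof rests on an estimate for the set of pairs whose distance a single observable almost preserves. Put $J=\lfloor\log_{16}(1/\varepsilon)\rfloor$ and $h_j=4^{-j}$ for $1\le j\le J$, so that $\sqrt\varepsilon\le h_j\le1/4$. For $f\in\Lambda(Y)$, consider the compact sets
$$D_j=\{(s,t)\in[0,1]^2:h_j\le t-s\le2h_j\},$$
$$E_j(f)=\{(s,t)\in D_j:f(t)-f(s)\ge(1-\varepsilon)(t-s)^\alpha\}.$$
Let $L_j$ and $R_j$ be the projections of $E_j(f)$ onto the first and second coordinates. Lebesgue measure is denoted by $|\cdot|$.

The first lemma is a quantitative form of the no-crossing rule for concave costs (cf. [10]).

**Lemma 10.** $|E_j(f)|\le C\sqrt\varepsilon\,h_j\,(|L_j|+|R_j|)$.

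*Proof.* Given $(s,t)\in E_j(f)$, let $t'=t'(s)$ be the largest number with $(s,t')\in E_j(f)$, and let $s'=s'(t)$ be the smallest with $(s',t)\in E_j(f)$. Then $s'\le s<t\le t'$, and
$$(1-\varepsilon)\big[(t'-s)^\alpha+(t-s')^\alpha\big]\le f(t')-f(s)+f(t)-f(s')\le(t'-s')^\alpha+(t-s)^\alpha.$$
Consequently,
$$\alpha(1-\alpha)\int_{s'}^s\int_t^{t'}(y-x)^{\alpha-2}\,dy\,dx=(t'-s)^\alpha+(t-s')^\alpha-(t'-s')^\alpha-(t-s)^\alpha\le2\varepsilon(2h_j)^\alpha.$$
Since $t'-s'\le3h_j$, we get $(s-s')(t'-t)\le C\varepsilon h_j^2$. Thus either $t$ is within $C\sqrt\varepsilon h_j$ of $t'(s)$, or $s$ is within $C\sqrt\varepsilon h_j$ of $s'(t)$. By Fubini's theorem, these two sets of pairs have areas at most $C\sqrt\varepsilon h_j|L_j|$ and $C\sqrt\varepsilon h_j|R_j|$. ∎

The next lemma shows that different scales use almost disjoint sets of endpoints. This is the source of the logarithm.

**Lemma 11.** $\sum_{j=1}^J(|L_j|+|R_j|)\le C$.

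*Proof.* Let $i<j$, and suppose that $s<s'$ belong to $L_i\cap L_j$ with $s'-s\le h_j$. Choose $t$ with $(s,t)\in E_j(f)$. Then $s'\le t$, and concavity gives
$$f(s')-f(s)\ge(t-s)^\alpha-\varepsilon-(t-s')^\alpha\ge\alpha(2h_j)^{\alpha-1}(s'-s)-\varepsilon.$$
Choose $t'$ with $(s',t')\in E_i(f)$. Since $t'-s'\ge4h_j$,
$$f(s')-f(s)\le(t'-s)^\alpha-(t'-s')^\alpha+\varepsilon\le\alpha(4h_j)^{\alpha-1}(s'-s)+\varepsilon.$$
As $4h_j\le1$, the two slopes differ by at least $\alpha(2^{1-\alpha}-1)>0$. Hence $s'-s\le C\varepsilon$.

It follows that $L_i\cap L_j$ meets each interval of length $h_j$ in a set of diameter at most $C\varepsilon$. Therefore $|L_i\cap L_j|\le C\varepsilon/h_j\le C\sqrt\varepsilon$, and
$$\sum_j|L_j|\le\Big|\bigcup_jL_j\Big|+\sum_{i<j}|L_i\cap L_j|\le1+CJ^2\sqrt\varepsilon\le C.$$
Applying this to the observable $v\mapsto-f(1-v)$ gives the bound for the sets $R_j$. ∎

**Proposition 12.** *For a suitable $c_2$, the hypotheses of Theorem 9 imply that every $F\in\Lambda(Y)^k$ admits points $s<t$ with*
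$$t-s\ge\sqrt\varepsilon\qquad\text{and}\qquad\|F(t)-F(s)\|_\infty<(1-\varepsilon)(t-s)^\alpha.$$

*Proof.* Otherwise, each $D_j$ is covered by the $2k$ sets $E_j(\pm f_i)$, where $F=(f_1,\dots,f_k)$. We have $|D_j|\ge h_j/2$. Lemmas 10 and 11 give $\sum_j|E_j(f)|/h_j\le C\sqrt\varepsilon$ for each observable $f$. Hence $J/2\le2kC\sqrt\varepsilon$. Since $J\ge\frac12\log_{16}(1/\varepsilon)$, this is impossible when $c_2$ is small. ∎

*Proof of Theorem 9.* For $F\in\Lambda(Y)^k$, define
$$\mathcal E(F)=\inf_{0=t_0<\dots<t_m=1}\ \sum_{i=1}^m\|F(t_i)-F(t_{i-1})\|_\infty^p\le1,$$
and let $e=\sup_F\mathcal E(F)$. For any $[a,b]\subseteq[0,1]$ with $a<b$, the map $v\mapsto(b-a)^{-\alpha}F(a+(b-a)v)$ belongs to $\Lambda(Y)^k$. The corresponding infimum over partitions of $[a,b]$ is therefore at most $e(b-a)$.

Take $s,t$ from Proposition 12. Using $[s,t]$ as one step and partitioning the rest of $[0,1]$, we find
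$$\mathcal E(F)\le e-(t-s)\big(e-(1-\varepsilon)^p\big).$$
If $e>(1-\varepsilon)^p$, the bound $t-s\ge\sqrt\varepsilon$ contradicts the definition of $e$. Thus $e\le(1-\varepsilon)^p$.

Let $\mathcal E_n(F)$ be the minimum over partitions with points in $2^{-n}\mathbb Z$. The functions $\mathcal E_n$ are continuous in the uniform norm and decrease pointwise to $\mathcal E$. The set $\{F\in\Lambda(Y)^k:F(0)=0\}$ is compact by the Arzelà–Ascoli theorem, and for each $\delta>0$ it is covered by the increasing open sets $\{\mathcal E_n<e+\delta\}$. Hence $\limsup_n\sup_F\mathcal E_n(F)\le e$.

Given a partition in $2^{-n}\mathbb Z$, couple $\mu_n$ with $\nu_n$ by moving the atom at $t_{i-1}$ to $t_i$ for each $i$ and fixing all other atoms. Pushing this coupling forward gives
$$w_p(F_\sharp\mu_n,F_\sharp\nu_n)^p\le2^{-n}\mathcal E_n(F)=\mathcal E_n(F)\,w_p(\mu_n,\nu_n)^p.$$
Taking the supremum over $F$ and letting $n\to\infty$ proves the theorem. ∎

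*Proof of the lower bound in Theorem 2.* For $\varepsilon\le1/32$, apply Theorem 9 with $2\varepsilon$. For larger $\varepsilon$, use $N_p(\varepsilon)\ge1$. ∎

**Remark 2.** The space $Y$ embeds isometrically into Hilbert space [17]. By Proposition 1(ii), the lower bound therefore holds already for uniform measures on finite subsets of Euclidean spaces, if the dimension is unrestricted.

**Corollary 13.** *Let $0<\alpha<1$ and $0<\varepsilon\le1/2$. The least $k$ for which some $F\colon\mathbb R\to\ell_\infty^k$ satisfies*
$$(1-\varepsilon)|s-t|^\alpha\le\|F(s)-F(t)\|_\infty\le|s-t|^\alpha\qquad\text{for all }s,t$$
*is comparable to $\varepsilon^{-1/2}\log(1/\varepsilon)$, with constants depending only on $\alpha$.*

*Proof.* Proposition 12 gives the lower bound. For the upper bound, apply Theorem 3 with $p=1/\alpha$ and $\phi(t)=\psi(t)=t$ to increasing finite sets that contain $0$ and exhaust $\mathbb Q$. Normalize $F(0)=0$, pass to a pointwise convergent subsequence, and extend by continuity. ∎

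## 5 A Single Observable on Geodesic Spaces

We now return to $\theta_p=\theta_p^1$. Let $L_p(X)\le\infty$ be the least constant $L$ such that $w_p\le L\theta_p$ on $W_p(X)$.

Recall that a geodesic space is an *$\mathbb R$-tree* if its geodesics are unique and any two segments meeting only at a common endpoint form a segment. Every finite subset then spans a finite subtree. We write $m(X)\le\infty$ for the supremum of the numbers of leaves of these subtrees.

**Theorem 14.** *Let $X$ be a Polish geodesic space with more than one point. If $X$ is not an $\mathbb R$-tree, then $L_p(X)=\infty$. If it is an $\mathbb R$-tree, then*
$$\big(m(X)/2\big)^{1/p}\le L_p(X)\le2m(X).$$

In particular, $\theta_p$ and $w_p$ are not bi-Lipschitz equivalent on the circle or on $\mathbb R^n$ for $n\ge2$. The proof uses the following lemma, which combines two familiar tools: the linearization of $w_p$ (cf. [15]) and a weighted estimate by distribution functions on the line (cf. [2]).

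Let $T\subseteq X$ be a connected union of finitely many geodesic segments $e$ that meet only at endpoints. Given weights $\rho_e>0$, let $\xi$ be the measure with density $\rho_e$ with respect to length on $e$. For $f\in\Lambda(X)$ and $t\in f(T)$, put
$$\omega_f(t)=\max\{\rho_e:t\in f(e)\}.$$
Let $q=p/(p-1)$. For $\zeta\colon T\to\mathbb R$, write $|\nabla\zeta|(x)=\limsup_{T\ni y\to x}|\zeta(y)-\zeta(x)|/d(x,y)$.

**Lemma 15.** *Suppose $L=L_p(X)<\infty$. If $\zeta$ is Lipschitz on $T$ and $\sigma$ is a finitely supported signed measure on $T$ of total mass zero, then*
$$\int\zeta\,d\sigma\le LA\,\big\||\nabla\zeta|\big\|_{L^q(\xi)},\qquad\text{where}\quad A^p=\sup_{f\in\Lambda(X)}\int_{f(T)}|\sigma(\{f\le t\})|^p\,\omega_f(t)^{1-p}\,dt.$$

*Proof.* By homogeneity, assume that $\xi,\sigma^+,\sigma^-$ are probability measures. For $0<s<1$, set $\mu_s=(1-s)\xi+s\sigma^-$ and $\nu_s=(1-s)\xi+s\sigma^+$. An observable $f$ does not increase length, so both pushforwards dominate $\omega\,dt$ on the interval $f(T)$, where $\omega=(1-s)\omega_f$. Their distribution functions differ in absolute value by $D(t)=s|\sigma(\{f\le t\})|$.

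For $v\in(0,1)$, let $I_v=(a,b)$ be the interval between their $v$-quantiles. At $t\in I_v$, one distribution function is at least $v+\int_a^t\omega$ and the other is at most $v-\int_t^b\omega$. Thus $D(t)\ge\int_{I_v}\omega$, and Hölder's inequality gives
$$|I_v|^p\le\Big(\int_{I_v}\omega\Big)^{p-1}\int_{I_v}\omega^{1-p}\le\int_{I_v}D^{p-1}\omega^{1-p}.$$
For fixed $t$, the set of $v$ with $t\in I_v$ has measure at most $D(t)$. Integrating in $v$ bounds the cost of the quantile coupling by $\int D^p\omega^{1-p}$. Hence
$$w:=w_p(\mu_s,\nu_s)\le L\theta_p(\mu_s,\nu_s)\le LAs(1-s)^{-1/q}.$$

Let $g_\delta(x)$ be the supremum of $|\zeta(y)-\zeta(x)|/d(x,y)$ over $y\in T$ with $0<d(x,y)<\delta$. For all $x,y\in T$,
$$|\zeta(y)-\zeta(x)|\le g_\delta(x)d(x,y)+\operatorname{Lip}(\zeta)\,\delta^{1-p}d(x,y)^p.$$
Integration against an optimal coupling yields
$$s\int\zeta\,d\sigma\le\|g_\delta\|_{L^q(\mu_s)}\,w+\operatorname{Lip}(\zeta)\,\delta^{1-p}w^p.$$
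Divide by $s$, let $s\to0$, and then let $\delta\to0$ using dominated convergence. ∎

*Proof of Theorem 14.* Assume first that $L=L_p(X)<\infty$.

*Loops.* If $X$ is not an $\mathbb R$-tree, two of its points are joined by distinct piecewise geodesic arcs. Their union contains a piecewise geodesic simple closed curve. Fix a segment $I$ of length $\ell>0$ in the interior of one side. Remove a short open subsegment away from $I$, with endpoints $a,b$, and let $T$ be the remaining arc.

Let $\zeta$ equal $0$ from $a$ to $I$, increase with unit slope along $I$, and equal $\ell$ from $I$ to $b$. It is locally Lipschitz on the compact set $T$, hence Lipschitz. Lemma 15 with unit weights and $\sigma=\delta_b-\delta_a$ gives
$$\ell\le L\,d(a,b)^{1/p}\,\ell^{1/q}.$$
This fails when $d(a,b)$ is small. Thus $X$ is an $\mathbb R$-tree.

*Leaves.* Let $T$ be a finite subtree with leaves $y_1,\dots,y_m$. Choose disjoint terminal segments $e_i=[x_i,y_i]$ of a common small length $\delta$, containing no branch points, and let $T'$ be the remaining closed subtree. For $Q>1$, give $e_i$ the weight $Q^{qi}$, and give the edges of $T'$ a common weight $\rho_0$. Put
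$$\sigma=\sum_{i=1}^mQ^i(\delta_{y_i}-\delta_{x_i}).$$
Let $\zeta$ vanish on $T'$ and increase with slope $Q^{-i}$ along $e_i$. Then $\int\zeta\,d\sigma=\int|\nabla\zeta|^q\,d\xi=m\delta$.

The contribution of $f(T')$ to the integral defining $A^p$ tends to zero as $\rho_0\to\infty$, uniformly in $f$. Since $f(T')$ is an interval, $f(T)\setminus f(T')$ has measure at most $2\delta$. For $t$ in this set, let $i$ be the largest index with $t\in f(e_i)$. Then
$$\omega_f(t)=Q^{qi}\qquad\text{and}\qquad|\sigma(\{f\le t\})|\le\sum_{j\le i}Q^j\le\frac{Q^i}{1-1/Q},$$
so the integrand is at most $(1-1/Q)^{-p}$. Letting $\rho_0\to\infty$ and then $Q\to\infty$ in Lemma 15 gives $m\delta\le L(2\delta)^{1/p}(m\delta)^{1/q}$. Therefore $m\le2L^p$.

*The upper bound.* Now let $X$ be an $\mathbb R$-tree with $m=m(X)<\infty$. By Proposition 1, it suffices to consider finitely supported $\mu,\nu$ on a finite subtree. After suppressing vertices of degree two, this tree has at most $2m-3$ edges and $m-2$ branch points. The nearest-point retraction $f_e$ onto an edge $e$ is an observable, once $e$ is identified with an interval. Checking on Dirac masses shows that
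$$\sum_e(f_e)_\sharp\mu=\mu+\eta,\qquad\text{where }\eta=\sum_v(\deg v-1)\delta_v,$$
and likewise for $\nu$. Adding optimal couplings on the edges therefore gives a transport plan from $\mu+\eta$ to $\nu+\eta$ of cost at most $(2m-3)\theta_p(\mu,\nu)^p$.

Regard this plan as a flow with separate source nodes for $\mu$, sink nodes for $\nu$, and relay nodes for $\eta$, dividing mass proportionally where their locations coincide. Decompose the flow into simple paths and cycles, and discard the cycles. Relay nodes occur only at branch points, so each path has at most $m-1$ steps. Joining the ends of each path gives a coupling of $\mu$ and $\nu$. By Hölder's inequality,
$$w_p(\mu,\nu)^p\le(m-1)^{p-1}(2m-3)\,\theta_p(\mu,\nu)^p\le(2m)^p\,\theta_p(\mu,\nu)^p.\qquad∎$$

## 6 Summary and Discussion

For $1<p<\infty$, the joint observable distances converge to $w_p$ uniformly over all Polish spaces, with worst relative error of exact order $(\log k/k)^2$. The transport distance between any two measures is thus almost entirely visible in a space of bounded dimension. A single observable, on the other hand, loses an unbounded factor on every geodesic space that contains a loop.

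Several questions remain.

- Theorem 2 determines the order of $N_p(\varepsilon)$ for fixed $p$. We do not know whether $\sqrt\varepsilon\,N_p(\varepsilon)/\log(1/\varepsilon)$ converges, or how the best constants depend on $p$.
- The observables in Theorem 3 are built from Kantorovich potentials, so the construction does not by itself speed up the computation of $w_p$. It would be useful to find comparably good observables directly from the data.
- For trees, Theorem 14 leaves a gap between $m^{1/p}$ and $m$ in the size of the best constant.
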